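\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A Likelihood-Ratio Proof of the Deep Value MPC Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Farshidian, Hoeller and Hutter on Deep Value Model Predictive Control. The theorem bounds the Kullback--Leibler divergence between the trajectory laws of a model predictive actor and of the optimal policy by $2\cL\gamma^H/(\lambda(1-\gamma^H))$, where $\cL$ is the error of the critic and $H$ the planning horizon. We observe that on each planning window the two laws are reweightings of one measure by nearly equal weights. Multiplying over windows bounds the log-likelihood ratio itself by the same constant. This gives the divergence in both directions and needs no performance bound from dynamic programming. We also show that the constant is sharp, and that three conventions used in the original proofs must be part of the statement.
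\end{abstract}

%===============================================================================
\section{Introduction}

Model Predictive Control (MPC) plans over a short window and leaves the rest of the task to a terminal cost, called the heuristic function. When a learned value function plays this role, one wants to know how its error affects the trajectories that the controller generates.

Farshidian, Hoeller and Hutter~\cite{dmpc} answer this question for path integral control. Their Theorem~5.1.2 states that if the value function has uniform error $\cL$, then the trajectory law $p^\pi$ of the actor and the optimal law $p^*$ satisfy
\begin{equation}\label{eq:goal}
\KL(p^\pi\Vert p^*)\le\frac{2\cL\gamma^H}{\lambda(1-\gamma^H)} .
\end{equation}
Here $\gamma$ is the discount factor and $\lambda$ the temperature. Importance sampling calls for the opposite divergence, $\KL(p^*\Vert p^\pi)$. Their Theorem~5.1.1 reaches it under a further hypothesis on the controls, and with a variance term that is left unestimated.

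The shortest earlier route to \eqref{eq:goal} that we know has three steps. First, the path integral formula turns the divergence into a gap in expected cost. Second, a performance-difference identity or a recursion splits this gap over the windows. Third, each piece is bounded by exchanging the true value function for the learned one, comparing the plan with the optimal policy, and exchanging back. The last two steps are the classical analysis of lookahead policies~\cite{bertsekas,polo,hansson}.

In this work, we keep only the path integral formula. It gives both laws explicitly on each window, so we can divide one by the other. The resulting proof, in Appendix~\ref{app:main}, never evaluates the cost of the actor. It bounds $|\log(dp^\pi/dp^*)|$ on almost every trajectory, so the passage to the opposite divergence, with its hypothesis and its variance term, is no longer needed.

We prove \eqref{eq:goal} with its original constant, for the actor that the proof in~\cite{dmpc} analyzes. The printed statement also admits more literal readings under which it is false. Section~\ref{sec:actor} lists the differences, and Section~\ref{sec:examples} gives the counterexamples.

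%===============================================================================
\section{Problem Formulation}

We measure time from the start of the task and fix the initial state. On $[0,T]$, the state obeys
\begin{equation}\label{eq:sde}
ds=f(t,s)\,dt+g(t,s)\,dw,\qquad dw=u\,dt+dB,
\end{equation}
where $B$ is a Brownian motion with covariance $\Sigma\,dt$. We assume that for $u=0$ the equation has a unique non-exploding strong solution from every time and state. A trajectory is the pair $(s,w)$. When $g$ has full column rank, the pair is determined by $s$, and~\cite{dmpc} identifies the two.

A control is a non-anticipating function of the trajectory with finite expected energy $\E\int\frac12\|u\|_R^2\,dt$. Here $\|u\|_R^2=u^\top Ru$ with $R$ positive definite, and solutions of \eqref{eq:sde} are understood weakly. As in~\cite{dmpc}, we assume $\Sigma R=\lambda I$ with $\lambda>0$.

Let $0<\gamma<1$. For a running cost $q$ and a termination cost $q_f$, the optimal value function $V^*$ is given by
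\begin{equation}\label{eq:value}
\gamma^tV^*(t,x)=\min_u\E\Big[S_t+\int_t^T\tfrac12\|u\|_R^2\,d\tau\;\Big|\;s(t)=x\Big],
\qquad
S_t=\gamma^Tq_f(s(T))+\int_t^T\gamma^\tau q(\tau,s)\,d\tau .
\end{equation}
We write $p^0$, $p^*$ and $p^\pi$ for the trajectory laws under zero control, the optimal control $u^*$ and a policy $\pi$. The corresponding expectations are $\E_0$, $\E_*$ and $\E_\pi$.

Call a real-valued path cost $S$ \emph{regular} if $\E_0[(1+|S|)e^{-S/\lambda}]<\infty$. We assume that $S_t$ is regular from every $(t,x)$. This is automatic for finite costs that are bounded below.

%===============================================================================
\section{Preliminaries}

\paragraph{Path Integral Optimal Control}
Fix a time interval, a starting state and a regular path cost $S$. The problem of minimizing $\E[S+\int\frac12\|u\|_R^2\,d\tau]$ has the classical solution~\cite{boue,kappen,thijssen}
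\begin{equation}\label{eq:gibbs}
\text{optimal law}=\frac{e^{-S/\lambda}}{Z}\,p^0,
\qquad
\text{optimal value}=-\lambda\log Z,
\qquad Z=\E_0\big[e^{-S/\lambda}\big].
\end{equation}
This formula is also the starting point of~\cite{dmpc}. It involves neither approximation nor replanning, and we recall its derivation in Appendix~\ref{app:gibbs}. When the Hamilton--Jacobi--Bellman (HJB) equation has a classical solution, as assumed in~\cite{dmpc}, the optimal control is a state feedback. Restricting the problem to feedback policies then changes nothing.

\paragraph{Cross Entropy}
The cross-entropy from $p^*$ to a sampler $p^\pi$ depends on $\pi$ only through the \emph{forward} divergence $\KL(p^*\Vert p^\pi)=\E_*[\log W]$, where $W=dp^*/dp^\pi$ is the normalized importance weight. The \emph{reverse} divergence is $\KL(p^\pi\Vert p^*)=-\E_\pi[\log W]$. A bound on $|\log W|$ therefore controls both.

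%===============================================================================
\section{The Model Predictive Actor}
\label{sec:actor}

\paragraph{Critic}
The critic supplies a measurable function $\hat V$ with $|\hat V(t,x)-V^*(t,x)|\le\cL$ for all $t$ and $x$. How it was learned plays no role.

\paragraph{Actor}
Fix a horizon $H$ and a replanning period $0<\delta\le H$. At each time $t=k\delta$, $k=0,1,\dots$, the actor starts from the current state and minimizes
\begin{equation}\label{eq:mpc}
\E\Big[\gamma^{t+H}\hat V\big(t+H,s(t+H)\big)+\int_t^{t+H}\big(\gamma^\tau q(\tau,s)+\tfrac12\|u\|_R^2\big)\,d\tau\Big].
\end{equation}
It follows the resulting control for time $\delta$. A window that overshoots $T$ is cut at $T$ and uses the known cost $\gamma^Tq_f$.

\paragraph{Relation to the Original Statement}
Three conventions appear in the proofs of~\cite{dmpc} but not in its description of MPC.
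\begin{enumerate}
\item The planner minimizes an expected cost with running cost $q$. This is the property used in \cite[App.~A.3]{dmpc}, although the main text displays a deterministic problem.
\item The discount is counted from the start of the task, as in \cite[App.~A.4]{dmpc}. Because the control cost is undiscounted, the Bellman identity in \cite[App.~A.3]{dmpc} requires this.
\item The constant in \eqref{eq:goal} belongs to $\delta=H$, since the recursion in \cite[App.~A.3]{dmpc} advances by whole windows.
\end{enumerate}
Inequality \eqref{eq:goal} can fail if any one of them is dropped. We adopt the first two and treat every $\delta\le H$.

%===============================================================================
\section{Properties of the Actor}

In this section, we state counterparts of the three results of~\cite{dmpc}, in their original order. The main one is Theorem~\ref{thm:main}, and its proof is independent of the other two.

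\subsection{Role of the Heuristic Function}

We first record the general comparison between the two divergences.

\begin{theorem}[{cf.\ \cite[Theorem 5.1.1]{dmpc}}]\label{thm:compare}
If a policy $\pi$ satisfies $\int_0^T\frac12\|u^*-u_\pi\|_R^2\,d\tau\le\cE$ on every trajectory, then
\[
\KL(p^*\Vert p^\pi)\le\KL(p^\pi\Vert p^*)+\Big(\frac{\cE}{\lambda}\,\KL(p^\pi\Vert p^*)\,\Var_\pi[W]\Big)^{1/2}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:compare}.
\end{proof}

The original has $\cE$ in place of $\cE/\lambda$. That form follows when $\lambda\ge1$, but can fail for small $\lambda$ (Section~\ref{sec:examples}). For the MPC actor, the comparison can be bypassed.

\begin{theorem}\label{thm:main}
Let $\pi$ be the actor \eqref{eq:mpc}. Then $p^\pi$ and $p^*$ are equivalent, and almost surely
\[
\Big|\log\frac{dp^\pi}{dp^*}\Big|\le b:=\frac{2\cL\gamma^H}{\lambda(1-\gamma^\delta)} .
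\]
Consequently $\KL(p^\pi\Vert p^*)\le b$ and $\KL(p^*\Vert p^\pi)\le b$. The same bounds hold for the laws of the state alone. For $\delta=H$, this gives \eqref{eq:goal}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The theorem also bounds the variance of the importance weight, since $\Var_\pi[W]=\E_*[W]-1\le e^b-1$. For an accurate critic, one more inequality makes the divergence quadratic in the error.

\begin{corollary}\label{cor:quad}
In Theorem~\ref{thm:main}, both divergences are also at most $\cL^2\gamma^{2H}/\big(2\lambda^2(1-\gamma^{2\delta})\big)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:quad}.
\end{proof}

\subsection{Role of the Running Cost}

The last result of~\cite{dmpc} chooses a running cost for which a deterministic solver returns the optimal stochastic feedback. For a $C^1$ function $U(t,x)$, put
\[
u_U=-R^{-1}g^\top\partial_xU,\qquad
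l_U=-\partial_tU-f^\top\partial_xU+\tfrac12\|u_U\|_R^2 .
\]

\begin{proposition}[{cf.\ \cite[Proposition 5.2.1]{dmpc}}]\label{prop:running}
Along every solution of $\dot x=f+gu$,
\[
U\big(t+H,x(t+H)\big)+\int_t^{t+H}\big(l_U+\tfrac12\|u\|_R^2\big)\,d\tau
=U\big(t,x(t)\big)+\int_t^{t+H}\tfrac12\|u-u_U\|_R^2\,d\tau .
\]
Hence the feedback $u_U$ minimizes the left side, provided its closed loop has a solution on the window.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:running}.
\end{proof}

If $U=\gamma^tV^*$ solves the HJB equation classically, then $u_U=u^*$, which minimizes the reverse divergence. This is the original proposition. Likewise, if $U$ is the classical value function of the window problem \eqref{eq:mpc}, then the deterministic solver returns the feedback in Theorem~\ref{thm:main}. The choice $U=\hat V$ of \cite[Algorithm~1]{dmpc} is different. Without further cost terms it returns the greedy feedback $u_{\hat V}$ for every $H$, and Theorem~\ref{thm:main} makes no claim about it.

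%===============================================================================
\section{Examples}
\label{sec:examples}

In this section, we show that the constant in Theorem~\ref{thm:main} is sharp and that our conventions are needed. The input is scalar, $f=q=0$ and $s(0)=0$. Unless stated otherwise, $g=\lambda=R=\Sigma=1$.

\paragraph{Influence of the Replanning Period}
Take $q_f=0$, so that $V^*=0$ and $p^*=p^0$, and let $T=H+(N-1)\delta$. The state has coordinates $x_0,\dots,x_N$. Let $g(t)$ be the unit vector of index $\min(\lfloor t/\delta\rfloor,N)$. For $k<N$, the coordinate $x_k$ thus stores the increment of $w$ over the $k$th executed segment.

Put $a_k=\cL\gamma^{k\delta+H}$. For large $\cL$, choose $\theta_k$ so that the event $\{x_k>\theta_k\}$ has uncontrolled probability $m_k=\cL e^{-2a_k}<1$. Let $\hat V(k\delta+H,x)$ equal $-\cL$ on this event and $\cL$ off it, and let $\hat V=0$ at all other times. By \eqref{eq:gibbs}, the actor gives the event probability
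\[
\frac{m_ke^{a_k}}{m_ke^{a_k}+(1-m_k)e^{-a_k}}\ge\frac{\cL}{\cL+1}.
\]
Binary entropy is at most $\log2$, so the divergence on this segment is at least $\frac{\cL}{\cL+1}(2a_k-\log\cL)-\log2$. Increments on different segments are independent under both laws. Therefore
\[
\liminf_{\cL\to\infty}\frac{\KL(p^\pi\Vert p^*)}{\cL}\ge2\gamma^H\,\frac{1-\gamma^{N\delta}}{1-\gamma^\delta}.
\]
As $N$ is arbitrary, the coefficient of $\cL$ in Theorem~\ref{thm:main} cannot be lowered for any $\delta$. In particular, \eqref{eq:goal} is sharp for $\delta=H$ and false in general for $\delta<H$.

\paragraph{Influence of the Noise in the Plan}
Take $\gamma^Tq_f(x)=-\log\cosh x$ and $\hat V=V^*$. Then $\gamma^tV^*=-\log\cosh x-(T-t)/2$ and $u^*=\tanh x$. Suppose the planner keeps the running cost $q$ but ignores the noise. With time $h>0$ left in its window, it chooses a constant control satisfying $u=\tanh(x+hu)$. This differs from $\tanh x$ whenever $x\ne0$. Thus $p^\pi\ne p^*$, although $\cL=0$.

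\paragraph{Influence of the Discount}
Take $q_f(x)=x$, $T=2H$ and $\delta=H$. The optimal control is the constant $-\gamma^{2H}$. A planner that restarts the discount at time $H$ and keeps $R$ fixed applies $-\gamma^H$ on the second window, even with an exact critic. Again $p^\pi\ne p^*$, although $\cL=0$.

\paragraph{Influence of the Temperature}
Take $q_f=0$, $R=\lambda$ and $u_\pi(x)=1/(1+e^x)$, so that $u^*=0$. The two laws do not depend on $\lambda$, and $\Var_\pi[W]$ is finite because $u_\pi$ is bounded. The reverse and forward divergences are the means of $\frac12\int_0^T u_\pi(s)^2\,dt$ under $p^\pi$ and $p^0$, respectively. The first is strictly smaller, because $u_\pi$ is decreasing and $s(t)>B(t)$ for $t>0$ under $\pi$. But we may take $\cE=\lambda T/2$. Without the factor $1/\lambda$, Theorem~\ref{thm:compare} would therefore fail as $\lambda\to0$.

%===============================================================================
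\section{Related Work}

Cost bounds for policies built from an approximate value function are classical~\cite{singh}; multistep lookahead is treated in \cite[Section~2.2]{bertsekas}. The proof in~\cite{dmpc} adapts Lemma~2 of Lowrey et al.~\cite{polo}. Hansson and Wahlberg~\cite{hansson} give a recent, concise form of the performance-difference argument for shortest path problems, together with a sharpness example. The advantage of non-stationary over stationary policies is known from Scherrer and Lesner~\cite{scherrer}, and our first example shows a similar effect for diffusions. These cost bounds apply to general decision processes. Our argument needs $\Sigma R=\lambda I$, which~\cite{dmpc} also needs to pass from costs to divergences.

Bounding a ratio of exponential weights, paying the same factor again for the normalizers, and multiplying over stages is not a new device. It is the privacy proof for the exponential mechanism of McSherry and Talwar~\cite{mcsherry}, followed by sequential composition. The closest work on sampling is that of Rohatgi et al.~\cite{rohatgi} and Zhu and Lu~\cite{zhu}, who study how multiplicative value errors compound in stepwise guided generation. Bhardwaj et al.~\cite{bhardwaj} use the exponential form of an $H$-step plan to combine MPC with value learning. The one-step version of Corollary~\ref{cor:quad} appears in Neu and G\'omez \cite[proof of Lemma~11]{neu}, who adapt it from Guan, Raginsky and Willett~\cite{guan}.

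Our contribution is to apply the ratio argument to whole planning windows, where it yields exactly the constant in \eqref{eq:goal}. We claim no new method for the two auxiliary results. The proof of Theorem~\ref{thm:compare} is that of~\cite{dmpc} without the Bhatia--Davis inequality. Proposition~\ref{prop:running} is the usual completion of the square from inverse optimal control.

%===============================================================================
\section{Conclusion and Future Work}

We derived the sampling guarantee of Deep Value MPC from a ratio of two explicit densities. The argument keeps the original constant, holds trajectory by trajectory, and covers both divergences and every replanning period. It assumes exact planning and a uniformly accurate critic. A natural next step is to allow a critic that is accurate only on average over the states visited.

%===============================================================================
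\appendix
%===============================================================================
\section{Proof of Theorems}

\subsection{The Path Integral Formula}
\label{app:gibbs}

This subsection is standard background, shared with the original proof. We use two facts of Girsanov theory, the second due to F\"ollmer. They are Proposition~1 and Theorem~2 of~\cite{lehec}, applied to $\Sigma^{-1/2}w$ with $\Sigma^{-1}=R/\lambda$.
\begin{enumerate}
\item[(a)] A control that induces the law $p$ has expected energy at least $\lambda\KL(p\Vert p^0)$.
\item[(b)] Every law $p$ with $\KL(p\Vert p^0)<\infty$ is induced by a control for which equality holds.
\end{enumerate}
Let $p_S=Z^{-1}e^{-S/\lambda}p^0$. By (a), a control with law $p$ costs at least
\[
\E_p[S]+\lambda\KL(p\Vert p^0)=-\lambda\log Z+\lambda\KL(p\Vert p_S).
\]
Regularity gives $\KL(p_S\Vert p^0)<\infty$, so by (b) the value $-\lambda\log Z$ is attained. Every minimizer then has $\KL(p\Vert p_S)=0$, which proves \eqref{eq:gibbs}.

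Regularity is preserved when a bounded function is added to $S$. By Jensen's inequality for $z\log^+z$, it is also preserved when $e^{-S/\lambda}$ is replaced by a conditional expectation. The state cost in \eqref{eq:mpc} arises from $S_t$ by these two operations, so \eqref{eq:gibbs} applies to it.

\subsection{Proof of Theorem~\ref{thm:compare}}
\label{app:compare}

\begin{proof}
Let $A=\frac1{2\lambda}\int_0^T\|u^*-u_\pi\|_R^2\,d\tau$, so that $0\le A\le\cE/\lambda$. Novikov's condition holds, and Girsanov's theorem gives $\KL(p^\pi\Vert p^*)=\E_\pi[A]$ and $\KL(p^*\Vert p^\pi)=\E_*[A]=\E_\pi[WA]$. By Cauchy--Schwarz, the forward divergence minus the reverse one is
\[
\E_\pi[(W-1)A]\le\big(\Var_\pi[W]\,\E_\pi[A^2]\big)^{1/2}\le\Big(\Var_\pi[W]\,\frac{\cE}{\lambda}\,\E_\pi[A]\Big)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
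Condition on the trajectory up to $t=k\delta$, and put $r=t+H$ and $a_k=\cL\gamma^r/\lambda$. Suppose $r\le T$. On the window $[t,r]$, the planned law and the optimal law both have density proportional to
\begin{equation}\label{eq:window}
\exp\Big(-\frac1\lambda\int_t^r\gamma^\tau q(\tau,s)\,d\tau-\frac{\gamma^r}{\lambda}V\big(r,s(r)\big)\Big)
\end{equation}
with respect to the uncontrolled law, with $V=\hat V$ and $V=V^*$ respectively. For the plan, this is \eqref{eq:gibbs}. For $p^*\propto e^{-S_0/\lambda}p^0$, the cost before $t$ is fixed by the conditioning, and averaging over the path after $r$ replaces $e^{-S_r/\lambda}$ by $\E_0[e^{-S_r/\lambda}\mid s(r)]=e^{-\gamma^rV^*(r,s(r))/\lambda}$.

The ratio of the two weights \eqref{eq:window} lies in $[e^{-a_k},e^{a_k}]$, and hence so does the ratio of their integrals. The two laws therefore agree within a factor $e^{2a_k}$ on every event, and in particular on events of the executed segment $[t,t+\delta]$. If $r>T$, both weights are $e^{-S_t/\lambda}$ and the laws coincide.

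The density $dp^\pi/dp^*$ is the product of the conditional density ratios of the executed segments. Thus
\[
\Big|\log\frac{dp^\pi}{dp^*}\Big|\le\sum_{k\ge0}2a_k=\frac{2\cL\gamma^H}{\lambda(1-\gamma^\delta)}.
\]
Such a bound passes to marginals, and taking expectations bounds both divergences.
\end{proof}

The proof is unchanged if episodes may end early, on first hitting a closed set. One cuts each window at that time and charges the true termination cost, so the two weights agree on paths that end inside the window.

\subsection{Proof of Corollary~\ref{cor:quad}}
\label{app:quad}

\begin{proof}
Hoeffding's lemma~\cite{hoeffding} states that $\log\E[e^Y]\le\E[Y]+a^2/2$ if $Y$ takes values in an interval of length $2a$. Given the past, the ratio of the normalizers in Appendix~\ref{app:main} is a constant. The log-ratio of the two laws on the $k$th window therefore lies in an interval of length $2a_k$. By averaging, the same holds on the executed segment.

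Take expectations under either segment law, and let $Y$ be the log-density of the other with respect to it. Then $\E[e^Y]=1$, so the conditional divergence $-\E[Y]$ is at most $a_k^2/2$. The chain rule for relative entropy bounds the total by $\sum_{k\ge0}a_k^2/2$, which is the claimed quantity.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:running}}
\label{app:running}

\begin{proof}
Since $g^\top\partial_xU=-Ru_U$, the chain rule gives
\[
\frac{d}{d\tau}U\big(\tau,x(\tau)\big)+l_U+\tfrac12\|u\|_R^2
=-u_U^\top Ru+\tfrac12\|u_U\|_R^2+\tfrac12\|u\|_R^2
=\tfrac12\|u-u_U\|_R^2 .
\]
Integrating over $[t,t+H]$ proves the identity.
\end{proof}

\end{document}
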